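# A Universal Capacity Factor Nearly Replaces Foresight for Loss-Minimizing Storage Under Stationary Gaussian Errors

Claude

*Autonomous unpublished manuscript*

*Abstract*—Storage is often sited and sized as if future loads were known, and then operated without that knowledge. We bound the cost of this mismatch for ideal storage and linearized resistive losses. Let the loads be arbitrary periodic profiles plus stationary Gaussian errors, with any correlation in space and time. We prove that, for every placement and every $\kappa>4$, a causal controller with $\kappa$ times the capacity at each bus comes within a factor $1+(900/(\kappa-4))^2$ of the expected perfect-foresight loss, without ever violating a capacity limit. The bound is the same for all radial and meshed networks of every size, and the order $\kappa^{-2}$ is optimal. For errors that are also independent over time, with no deterministic profile, a finite-dimensional formula gives the optimal causal loss up to a universal factor. For arbitrary loads over $N$ time slots, a capacity factor of order $\log N$ is sufficient for a bounded loss ratio on every network, and is necessary already on one bus.

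*Index Terms*—Energy storage, distribution networks, optimal placement, causal control, perfect foresight

## I. INTRODUCTION

A storage device is useful only if it holds energy, or has room for it, at the right moment. Its value therefore depends on what the operator knows about the future. Structural results on placement mostly assume that the loads are known: [1] shows that loss-minimizing storage concentrates near the leaves of a feeder when loads share one shape, and [2] identifies generator buses that never need storage.

Operation under uncertainty has a separate literature. For example, [3] clips a linear-quadratic (LQ) controller to the storage limits and analyzes it on lattices; [4] gives an online controller whose gap to the best causal policy is additive over buses; [5] compares causal and perfect-foresight marginal values at zero capacity; [6] bounds additive regret.

The closest multiplicative comparisons with foresight concern a single device or soft constraints. For one device with Brownian cumulative load, [7] shows that the foresight cost and the cost of a causal pursuit rule have the same order. Quadratic state penalties take the place of hard limits in [8], [9]. In online optimization, hard convex constraints lead to ratios that grow with the dimension [10], while the dimension-free bounds of [11] rely on well-conditioned costs or low-dimensional requests. We know of no earlier comparison for networked storage with hard limits that is independent of the network.

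In this paper we ask whether a placement designed with foresight can deliver its promised loss in real time. Tang and Low point out that the schedule behind their placement is non-causal [1, Sec. IV-C]. The difficulty is that a network mixes many time scales, and neighboring devices may carry large flows that nearly cancel. If one of them saturates, the imbalance can travel all the way to the substation.

The contribution has two parts. First, for the loss model of [1] with stationary Gaussian errors, Section III shows that multiplying every capacity by a universal constant nearly compensates for the lack of foresight. The sites and relative sizes stay the same. The result extends to linear models driven by bounded independent noise that the operator observes. Second, Section IV shows that some assumption on the loads is needed: without one, the worst-case capacity factor is logarithmic in the horizon.

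The key step is a way of clipping a random schedule whose cost does not depend on the network. It builds on several known ideas. The martingale decomposition goes back to Gordin [12]. The projection we use is a two-sided divisible sandpile [13], and its saturated set is estimated as in a Calderón–Zygmund decomposition. We also use Kron reduction [14] and hypercontractivity [15], [16]. The construction of a bounded solution by nonlinear corrections at many scales is in the spirit of [17].

Section II gives the model and Section V concludes. All proofs are in the Appendix.

## II. PROBLEM FORMULATION

### A. Network and Losses

Consider a connected network with substation $0$ and buses $1,\dots,n$. Line $e=\{i,j\}$ has weight $c_e>0$ and an arbitrary orientation. For $\phi\in\mathbb R^n$, put $\phi_0=0$ and $\nabla_e\phi=\phi_i-\phi_j$. Define the symmetric matrix $L$ by

$$\phi^\top L\phi=\sum_e c_e(\nabla_e\phi)^2 .$$

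Then $L$ is a *grounded Laplacian*: it is positive definite, with nonpositive off-diagonal entries and nonnegative row sums. Conversely, every such matrix arises from a network.

Let $R=L^{-1}$. The loss caused by a net load $q\in\mathbb R^n$ is

$$|q|_R^2:=q^\top Rq .$$

On a tree this equals $\sum_e P_e^2/c_e$, where $P_e$ is the net load downstream of $e$. This is the discrete form of the linearized DistFlow objective in [1]. On a meshed network it is the loss of the resistive flow that serves $q$.

### B. Loads and Information

Let $\varepsilon=(\varepsilon_t)_{t\in\mathbb Z}$ be a stationary vector process, realized on its path space with shift $\theta$. At time $t$ the operator knows $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The load is

$$p_t=\bar p_t+\xi_t,\qquad \xi_t=\xi_0\circ\theta^t .$$

The profile $\bar p$ is deterministic with period $T$, and its shape may differ from bus to bus. The error $\xi_0$ is $\mathcal F_0$-measurable, square integrable and centered.

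We call the errors *regular* if the entries of $\xi_0$ lie in the closed linear span of the entries of $(\varepsilon_t)_{t\le0}$ and one of the following holds.

- **(G)** The process $\varepsilon$ is centered Gaussian. We then set $K=3$.
- **(B)** All scalar entries of $\varepsilon$, over all times, are independent, with mean $0$, variance $1$ and absolute value at most $M$. We then set $K=3M^2\ge3$.

Taking $\varepsilon=\xi$ in (G) covers every centered stationary Gaussian error process, with the operator observing only the loads.

### C. Storage Schedules

A *schedule* is a sequence of square-integrable vectors $b_t\in\mathbb R^n$ with $b_{t+T}=b_t\circ\theta^T$. Here $b_{t,i}$ is the energy stored at bus $i$. The schedule is *causal* if each $b_t$ is $\mathcal F_t$-measurable. As in [1], storage is lossless and has no power limit.

With $\Delta b_t=b_t-b_{t-1}$, the average loss is

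$$\mathcal L(b)=\frac1T\sum_{t=1}^T\mathbb E\,|p_t+\Delta b_t|_R^2 .$$

For a placement $B\in\mathbb R_+^n$, the foresight and causal optima are

$$J_{\rm f}(B)=\inf\{\mathcal L(b):0\le b_t\le B\text{ a.s.}\},$$

$$J_{\rm c}(B)=\inf\{\mathcal L(b):0\le b_t\le B\text{ a.s.},\ b\text{ causal}\}.$$

Vector inequalities are entrywise. Let $F_{\rm f}(B_{\rm tot})$ and $F_{\rm c}(B_{\rm tot})$ be the infima of these functions over $\sum_iB_i\le B_{\rm tot}$. When $\xi=0$ and the network is a tree, both reduce to the discrete version of the placement problem in [1].

## III. MAIN RESULTS FOR STATIONARY ERRORS

### A. Capacity in Place of Foresight

**Theorem 1.**

1) *Suppose the errors are regular. For every network, every placement $B$ and every $\kappa>K+1$,*

$$J_{\rm c}(\kappa B)\le\rho(\kappa)\,J_{\rm f}(B),\qquad \rho(\kappa):=1+\Big(\frac{100K^2}{\kappa-K-1}\Big)^2 .$$

*For Gaussian errors, $\rho(\kappa)=1+(900/(\kappa-4))^2$.*

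2) *For every $\kappa\ge1$ there is a one-bus instance with stationary Gaussian errors for which $J_{\rm c}(\kappa B)>0$ and*

$$J_{\rm c}(\kappa B)\ge\Big(1+\frac1{32\pi\kappa^2}\Big)J_{\rm f}(B).$$

Thus, for Gaussian errors and small $\epsilon$, the worst-case capacity factor needed to come within $1+\epsilon$ of perfect foresight is $\Theta(\epsilon^{-1/2})$. Up to a constant, no network is harder than a single bus.

The constants have not been optimized and are too large to serve as a sizing rule. The content of the theorem is that they do not depend on the number of buses, the topology, the resistances, the capacities, the period or the error spectrum.

### B. Optimal Placement

**Corollary 1.** *Suppose the errors are regular, $\kappa>K+1$, and $B^*$ attains $F_{\rm f}(B_{\rm tot})$. Then*

$$F_{\rm c}(\kappa B_{\rm tot})\le J_{\rm c}(\kappa B^*)\le\rho(\kappa)F_{\rm f}(B_{\rm tot})\le\rho(\kappa)F_{\rm c}(B_{\rm tot}).$$

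This follows from Theorem 1 and $J_{\rm f}\le J_{\rm c}$. A planner may choose the sites and relative sizes by minimizing the expected loss under foresight. After uniform scaling, that design can be operated causally, and its loss is within $\rho(\kappa)$ of every design that meets the original budget.

### C. Variance Limits and Hard Limits

The LQ approach of [3] controls the variance of the stored energy rather than its range. For errors that cannot be predicted from the past, the next result shows that this relaxation is accurate up to constants in our loss model.

**Theorem 2.** *Suppose the errors are regular and $\mathbb E_{t-1}\xi_t=0$.*

1) *Let $b$ be any schedule, possibly unbounded and non-causal, with $0\le\mathbb Eb_t\le\bar B$ and $\operatorname{Var}b_{t,i}\le\sigma_i^2$ for all $t,i$. Then for every $\kappa>0$,*

$$J_{\rm c}(\bar B+\kappa\sigma)\le\big(1+(400K^2/\kappa)^2\big)\mathcal L(b).$$

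2) *Suppose also that $\bar p=0$, $T=1$ and $B>0$. Let $\Sigma=\mathbb E\xi_0\xi_0^\top$ and*

$$G(B)=\sup_C\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\Big[\Sigma\big(L+4\sin^2(\omega/2)\,C^{-1}\big)^{-1}\Big]d\omega-\frac14\sum_iC_{ii}B_i^2\Big\},$$

*where $C$ ranges over positive diagonal matrices. Then*

$$G(B)\le J_{\rm f}(B)\le J_{\rm c}(B)\le\big(1+(200K^2)^2\big)G(B).$$

By the first part, the number of standard deviations held in reserve need not grow with the number of devices. The second part uses no extra capacity. It estimates the value of an $n$-dimensional constrained stochastic control problem by a concave maximization in $n$ variables.

## IV. MAIN RESULTS FOR ARBITRARY LOADS

Now consider an arbitrary load sequence $p_1,\dots,p_N$. All devices start half full, and there is no terminal condition. Let ${\rm OPT}(p;B)$ be the minimum of $\sum_t|p_t+\Delta b_t|_R^2$ subject to $0\le b_t\le B$.

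An *online controller* chooses $b_t$ as a deterministic function of $p_1,\dots,p_t$. It has *ratio* $\rho$ if its total loss is at most $\rho\,{\rm OPT}(p;B)$ for every $p$.

**Theorem 3.**

1) *For every network, placement $B$, horizon $N$ and integer $k\ge1$, there is an online controller with ratio $1+1/(2k)$ that uses capacities $\kappa B$, where*

$$\kappa=2+2(k+1)(1+\ln N).$$

2) *Take one bus with $R=1$ and $B=2$. Let $\kappa\ge1$ and let $Q\ge2$ be an integer. If $N\ge2Q^{\lceil4\kappa\rceil}$, no online controller with capacity $\kappa B$ has ratio below $Q/8$.*

3) *For the same bus, $\kappa$ and $Q$, there is a bounded stationary load with $J_{\rm c}(\kappa B)>0$ and $J_{\rm c}(\kappa B)\ge(Q/8)J_{\rm f}(B)$.*

The worst-case capacity factor for a bounded ratio is therefore $\Theta(\log N)$. The third part shows that stationarity alone is not enough for Theorem 1. The obstruction is a burst of loads that arrive at shrinking intervals and stop without warning.

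## V. CONCLUSION

For ideal storage, linearized losses and stationary Gaussian errors, a universal capacity factor brings causal operation close to perfect foresight on every network. For arbitrary loads, the factor is logarithmic in the horizon and still independent of the network.

Several questions remain open.

1) The best constants are unknown, as is whether Theorem 1 holds for Gaussian errors whose covariance varies with time.
2) Our controllers are centralized, and we claim no efficient implementation. Those of Theorems 1 and 2 use the law of the loads, and that of Theorem 3 comes from a minimax argument.
3) Power limits, conversion losses and line limits are outside the model.

## APPENDIX

A process $x$ is *stationary* if $x_t=x_0\circ\theta^t$. For a random vector $f$ we write $\|f\|^2=\mathbb E|f|_R^2$, and for a stationary process $\|x\|=\|x_0\|$. The $L^p$ norm of a scalar variable is $\|\cdot\|_p$. For a vector $v$ and a set of buses $\mathcal G$, put $v(\mathcal G)=\sum_{i\in\mathcal G}v_i$.

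The operators $D_t=\mathbb E_t-\mathbb E_{t-1}$ are mutually orthogonal projections. They satisfy

$$D_t(f\circ\theta^k)=(D_{t-k}f)\circ\theta^k,\qquad f-\mathbb E_0f=\sum_{t\ge1}D_tf. \tag{1}$$

The main proof starts from the conditional expectation of a foresight schedule. This schedule is causal and bounded, but each observation revises it, and the revisions cause extra loss. We absorb them with an unbounded causal schedule and split that schedule by speed. We then smooth and clip each piece.

### A. Smoothing

**Lemma 1.** *For regular errors there is an expectation-preserving Markov operator $P$ that commutes with the shift and preserves $\mathcal F_t$-measurability. With $S=KP$, it satisfies*

$$S\xi_t=\xi_t,\qquad \|Sf\|_2\le\|f\|_2\ \text{ if }\mathbb Ef=0,\qquad \|Pf\|_{10}\le\|f\|_2 . \tag{2}$$

*Proof.* In case (G), let $Pf(\varepsilon)=\mathbb E'f\big((\varepsilon+\sqrt8\,\varepsilon')/3\big)$, where $\mathbb E'$ averages over an independent copy $\varepsilon'$. This is the Ornstein–Uhlenbeck operator with correlation $1/3$. It multiplies the $k$th Wiener chaos by $3^{-k}$, which gives the first two claims in (2). Nelson's theorem [15] states that the operator with correlation $\gamma$ is a contraction from $L^2$ to $L^{1+1/\gamma^2}$. This gives the third.

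In case (B), for each scalar coordinate $z$ with law $m$, use the kernel $(1+zz'/K)\,m(dz')$. It is nonnegative and preserves $m$. Let $P$ be the product of these kernels.

On one coordinate, $Pf=a+a'z/K$, where $a=\mathbb Ef$ and $a'=\mathbb E[zf]$. The eigenvalues are $1$ on constants, $1/K$ on $z$, and $0$ on the orthogonal complement. This gives the first two claims.

For the third, let $\delta$ be a uniform sign. Bonami's inequality states that $\|a+c\delta\|_{10}^2\le a^2+9c^2$ [16, Ch. 9]. Since $z$ is centered and $|z|\le M$, convexity gives

$$\|a+a'z/K\|_{10}^2\le\|a+a'M\delta/K\|_{10}^2\le a^2+a'^2\le\|f\|_2^2 .$$

By Minkowski's integral inequality, a finite product of Markov contractions from $L^2$ to $L^{10}$ is again such a contraction. Density of cylinder functions and Fatou's lemma give the infinite product.

In both cases, the shift and measurability properties follow from the definition of $P$. ∎

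We apply $P$ and $S$ to vectors entrywise. Applying (2) to the entries of $R^{1/2}f$ shows that $\|Sf\|\le\|f\|$ for centered $f$.

### B. Clipping on a Network

We first record the facts we need about Kron reduction. Partition a grounded Laplacian into two blocks. The block $L_{11}$ is a grounded Laplacian, so its inverse is entrywise nonnegative. Hence $H_1=-L_{21}L_{11}^{-1}\ge0$. Since $-\mathbf 1^\top L_{21}\le\mathbf 1^\top L_{11}$, the column sums of $H_1$ are at most $1$.

The Schur complement $L_{22}+H_1L_{12}$ is positive definite and has nonpositive off-diagonal entries. Its column sums are at least $\mathbf 1^\top L_{22}+\mathbf 1^\top L_{12}\ge0$, so it too is a grounded Laplacian.

Repeating this elimination along any ordered partition $\mathcal G_0,\mathcal G_1,\dots$ of the buses gives

$$L=(I-H)\operatorname{diag}(L_0,L_1,\dots)(I-H)^\top. \tag{3}$$

Here each $L_l$ is a grounded Laplacian on $\mathcal G_l$. The matrix $H$ is nonnegative and strictly block lower triangular, with column sums at most $1$.

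**Lemma 2.** *Let $U$ be stationary with $\|U_{0,i}\|_2\le\sigma_i$. Let $W=PU$ and $A>0$. There is a Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^n$ with $|\Phi_i|\le13A\sigma_i$ for all $i$ and*

$$\|\Delta(W-\Phi(W))\|\le2A^{-4}\|\Delta U\|. \tag{4}$$

*Proof.* If $\sigma_i=0$, then $U_{t,i}=W_{t,i}=0$, and we set $\Phi_i=0$. On the remaining buses the norm is given by a principal submatrix of $R$. Its inverse is a Schur complement of $L$, and hence a grounded Laplacian. We may therefore assume $\sigma>0$.

*Step 1: total capacity.* We find $\Phi$ satisfying (4) and $|\Phi|\le w$, where $\sum_iw_i\le2A\bar\sigma$ and $\bar\sigma=\sum_i\sigma_i$.

Let $\eta=\|\Delta U\|$. If $\eta=0$, take $\Phi=0$. Otherwise define

$$\eta_e=c_e\,\mathbb E(\nabla_eR\Delta U_0)^2,\qquad h_i=\sum_{e\ni i}\eta_e,\qquad w_i=A\Big(\sigma_i+\frac{\bar\sigma h_i}{2\eta^2}\Big).$$

Since $\sum_e\eta_e=\eta^2$, we have $\sum_iw_i\le2A\bar\sigma$. Let $\Phi$ be the projection onto the box $\{|v|\le w\}$ in the norm $|\cdot|_R$. Put

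$$\lambda(u)=R(u-\Phi(u)),\qquad \mathcal I(u)=\{i:\lambda_i(u)\ne0\}.$$

The projection satisfies $\lambda(u)^\top(v-\Phi(u))\le0$ for every $v$ in the box. Thus $\Phi_i(u)=w_i\operatorname{sgn}\lambda_i(u)$ on $\mathcal I(u)$. Also,

$$(\operatorname{sgn}\lambda)^\top L\lambda=\sum_ec_e(\nabla_e\operatorname{sgn}\lambda)(\nabla_e\lambda)\ge0 .$$

Since $\Phi(u)=u-L\lambda(u)$, these two facts give $w(\mathcal I(u))\le\sum_{i\in\mathcal I(u)}|u_i|$. Hölder's inequality then yields $w(\mathcal I(u))\le\sum_i|u_i|^{10}/w_i^9$. By (2) and $w_i\ge A\sigma_i$,

$$\mathbb E\,w(\mathcal I(W_0))\le A^{-9}\bar\sigma. \tag{5}$$

Let $\mathcal E_e$ be the event that $e$ has an endpoint in $\mathcal I(W_0)\cup\mathcal I(W_{-1})$, and let $\pi_e$ be its probability. Using stationarity, $h_i\le2\eta^2w_i/(A\bar\sigma)$ and (5), we get

$$\sum_e\eta_e\pi_e\le2\sum_ih_i\,\mathbb P\big(i\in\mathcal I(W_0)\big)\le4\eta^2A^{-10}. \tag{6}$$

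Now put $\psi=\lambda(W_0)-\lambda(W_{-1})$ and $\phi=R\Delta W_0$. Adding the two projection inequalities gives $\psi^\top(\Phi(W_0)-\Phi(W_{-1}))\ge0$. Therefore

$$\psi^\top L\psi\le\psi^\top\Delta W_0=\sum_ec_e(\nabla_e\psi)(\nabla_e\phi).$$

We have $\nabla_e\psi=0$ outside $\mathcal E_e$. By Cauchy–Schwarz,

$$\psi^\top L\psi\le\sum_ec_e(\nabla_e\phi)^2\,\mathbf 1_{\mathcal E_e}.$$

The expectation of the left side is $\|\Delta(W-\Phi(W))\|^2$. By (2), $c_e\|\nabla_e\phi\|_{10}^2\le\eta_e$. Hölder's inequality, Jensen's inequality and (6) now give

$$\|\Delta(W-\Phi(W))\|^2\le\sum_e\eta_e\pi_e^{4/5}\le\eta^2(4A^{-10})^{4/5}\le4A^{-8}\eta^2 .$$

*Step 2: priced capacity.* Given a vector $\mu>0$, we find $\Phi$ satisfying (4) and $|\Phi|\le v$, where $\mu^\top v\le12A\,\mu^\top\sigma$.

Normalize $\max_i\mu_i=1$ and let $\mathcal G_l=\{i:2^{-l-1}<\mu_i\le2^{-l}\}$. Apply (3), skipping empty blocks, and put $\Gamma=(I-H)^{-1}\ge0$. Then

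$$|q|_R^2=\sum_l\big|(\Gamma q)_{\mathcal G_l}\big|^2_{L_l^{-1}}. \tag{7}$$

The entries of $\Gamma U_0$ have $L^2$ norms at most $\tilde\sigma=\Gamma\sigma$. Sum the identity $\sigma=\tilde\sigma-H\tilde\sigma$ over $\mathcal G_0,\dots,\mathcal G_l$. The term $H\tilde\sigma$ contributes at most $\sum_{k<l}\tilde\sigma(\mathcal G_k)$, so

$$\tilde\sigma(\mathcal G_l)\le\sum_{k\le l}\sigma(\mathcal G_k).$$

Apply Step 1 to each block of $\Gamma U$, with Laplacian $L_l$. This gives a blockwise map $\tilde\Phi$ with $|\tilde\Phi|\le w$ and $w(\mathcal G_l)\le2A\tilde\sigma(\mathcal G_l)$. Set

$$\Phi(u)=(I-H)\tilde\Phi(\Gamma u).$$

Since $P$ commutes with $\Gamma$, identity (7) gives (4). Moreover $|\Phi|\le v:=w+Hw$. For $i\in\mathcal G_l$ we have $(H^\top\mu)_i\le2^{-l-1}$, and hence

$$\mu^\top v\le\frac32\sum_l2^{-l}w(\mathcal G_l)\le3A\sum_l2^{-l}\sum_{k\le l}\sigma(\mathcal G_k)\le6A\sum_k2^{-k}\sigma(\mathcal G_k)\le12A\,\mu^\top\sigma .$$

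*Step 3: capacity at each bus.* Let $\mathcal V$ be the set of vectors $v$ for which some Lipschitz $\Phi$ satisfies (4) and $|\Phi|\le v$. This set is nonempty and convex, and it is closed under increasing entries.

Suppose $13A\sigma\notin\mathcal V$. Separation gives a nonzero $\mu\ge0$ with $\mu^\top v\ge13A\mu^\top\sigma$ on $\mathcal V$. Step 2 with prices $\mu+\delta\mathbf 1$ gives $v\in\mathcal V$ with $\mu^\top v\le12A(\mu+\delta\mathbf 1)^\top\sigma$. Since $\mu^\top\sigma>0$, this is a contradiction for small $\delta>0$. ∎

### C. Absorbing the Revisions

**Lemma 3.** *Let $r_0,r_1,\dots$ be random vectors with $D_0r_k=r_k$ and*

$$\sum_k\|r_{k,i}\|_2^2\le\sigma_i^2\ \text{ for all }i,\qquad\sum_k\|r_k-r_{k+1}\|^2\le\beta^2 .$$

*Put $\nu_t=r_0\circ\theta^t$. For every $s>0$ there is a causal stationary process $V$ with*

$$|V_{t,i}|\le67K^2\sigma_i/\sqrt s,\qquad\|S\nu-\Delta V\|\le\tfrac{13}9\sqrt s\,\beta .$$

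*Proof.* Interpolate the $r_k$ linearly to a function $r(u)$, and set $r(u)=r_0$ for $u<0$. Define

$$g_a=\int_0^1r(s(a+v))\,dv\quad(a\ge-1),\qquad Z_t^s=\sum_{a\ge0}g_a\circ\theta^{t-a}.$$

The term with index $a$ lies in the range of $D_{t-a}$. The terms are therefore orthogonal, and $Z^s$ is causal and centered. By Jensen's inequality,

$$\|Z^s_{0,i}\|_2^2\le\frac1s\int_0^\infty\|r_i(u)\|_2^2\,du\le\frac{\sigma_i^2}s. \tag{8}$$

Since $g_{-1}=r_0$, we have $\nu_t-\Delta Z_t^s=\sum_{a\ge0}(g_{a-1}-g_a)\circ\theta^{t-a}$. Orthogonality and Cauchy–Schwarz give

$$\|\nu-\Delta Z^s\|^2\le s\int_0^1\sum_{a\ge0}\int_{s(a-1+v)}^{s(a+v)}\|r'(u)\|^2\,du\,dv\le s\beta^2. \tag{9}$$

Let $U^j=Z^{4^js}-Z^{4^{j+1}s}$. By (8), $Z^s=\sum_{j\ge0}U^j$ in $L^2$. By (8) and (9),

$$\|U^j_{0,i}\|_2\le\tfrac32\,2^{-j}\sigma_i/\sqrt s,\qquad\|\Delta U^j\|\le3\cdot2^j\sqrt s\,\beta .$$

Apply Lemma 2 to $U^j$ with $A=K2^{j/2}$, and call the resulting map $\Phi^j$. Set

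$$V=K\sum_{j\ge0}\Phi^j(PU^j).$$

Each term is causal and stationary. The series converges uniformly, with

$$|V_{t,i}|\le\frac{39}2K^2\frac{\sigma_i}{\sqrt s}\sum_{j\ge0}2^{-j/2}\le67K^2\frac{\sigma_i}{\sqrt s}.$$

Finally,

$$S\nu-\Delta V=S(\nu-\Delta Z^s)+K\sum_{j\ge0}\Delta\big(PU^j-\Phi^j(PU^j)\big).$$

The first term has norm at most $\sqrt s\,\beta$. By (4), the second has norm at most $6K^{-3}\sqrt s\,\beta\sum_j2^{-j}\le\frac49\sqrt s\,\beta$. ∎

### D. Proof of Theorem 1

*Removing the periodic part.* For a schedule $b$, put $\bar b_t=\mathbb Eb_t$ and

$$x_t=\frac1T\sum_{k=1}^T(b_k-\bar b_k)\circ\theta^{t-k},\qquad y=\xi+\Delta x,\qquad \ell=\frac1T\sum_{t=1}^T|\bar p_t+\Delta\bar b_t|_R^2 .$$

The processes $x$ and $y$ are stationary and centered. With $q=p+\Delta b$, periodicity gives $y_0=\frac1T\sum_{k=1}^T(q_k-\mathbb Eq_k)\circ\theta^{-k}$. By convexity,

$$\ell+\|y\|^2\le\mathcal L(b). \tag{10}$$

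For any square-integrable stationary $\hat x$, the process $\xi+\Delta\hat x$ is centered, so

$$\mathcal L(\bar b+\hat x)=\ell+\|\xi+\Delta\hat x\|^2. \tag{11}$$

*Part 1.* Suppose $0\le b_t\le B$. Then $x_{t,i}$ lies in a fixed interval of length $B_i$, so $\|x_{0,i}\|_2\le B_i/2$. Put

$$x_t^+=\mathbb E_tx_t,\qquad y_t^+=\mathbb E_ty_t,\qquad\alpha=\|y^+\|,\qquad\beta=\|y-y^+\| .$$

Then $\alpha^2+\beta^2=\|y\|^2$. Applying $\mathbb E_t$ to $y_t=\xi_t+\Delta x_t$ gives

$$\xi+\Delta x^+=y^++\nu,\qquad\nu_t=D_tx_{t-1}. \tag{12}$$

Take $r_k=D_0x_{-1-k}$. Since $\xi_{-1-k}$ is $\mathcal F_{-1}$-measurable, $r_k-r_{k+1}=D_0y_{-1-k}$. By (1), Lemma 3 applies with $\sigma=B/2$ and this $\beta$. Let $V$ be the resulting process and put $\hat x=Sx^+-V$. Applying $S$ to (12) gives

$$\xi+\Delta\hat x=Sy^++(S\nu-\Delta V).$$

Therefore

$$\|\xi+\Delta\hat x\|^2\le\big(\alpha+\tfrac{13}9\sqrt s\,\beta\big)^2\le\big(1+(\tfrac{13}9)^2s\big)\|y\|^2 .$$

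The schedule $\bar b+Sx^+-V$ is causal. Because $\mathbb E_t$ and $P$ are averaging operators, its three terms at bus $i$ lie in fixed intervals of lengths $B_i$, $KB_i$ and $67K^2B_i/\sqrt s$.

Choose $\sqrt s=67K^2/(\kappa-K-1)$. After adding a constant vector, which does not affect the loss, the schedule lies in $[0,\kappa B]$. Since $\frac{13}9\cdot67<100$, relations (10) and (11) bound its loss by $\rho(\kappa)\mathcal L(b)$. Take the infimum over $b$.

*Part 2.* Take $R=1$, $T=1$, $\bar p=0$ and $\delta=1/(4\kappa)$. Let

$$\xi_t=\varphi\xi_{t-1}+\delta\varepsilon_t,\qquad\varphi=\sqrt{1-\delta^2},$$

where the $\varepsilon_t$ are independent standard Gaussians. Then $\xi_t$ has unit variance. Let $B=\delta\sqrt{2/\pi}$. The foresight schedule $b_t=B\,\mathbf 1\{\varepsilon_{t+1}>0\}$ has loss

$$1+B^2/2-B\delta\sqrt{2/\pi}=1-\delta^2/\pi .$$

For a causal schedule $b$ with capacity $\kappa B$, put $x=b-\kappa B/2$. Stationarity and $\mathbb E_0\xi_1=\varphi\xi_0$ give

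$$\mathcal L(b)\ge1+2\,\mathbb E[\xi_0\Delta x_0]=1+2(1-\varphi)\,\mathbb E[\xi_0x_0]\ge1-\delta^2\kappa B\sqrt{2/\pi}=1-\frac{\delta^2}{2\pi}.$$

The quotient of the two bounds is at least $1+\delta^2/(2\pi)=1+1/(32\pi\kappa^2)$. ∎

### E. Proof of Theorem 2

*Part 1.* Define $x$ and $y$ as in Appendix D. Then $\|x_{0,i}\|_2\le\sigma_i$. By hypothesis, $D_0\xi_0=\xi_0$ and $D_0\xi_t=0$ for $t\ne0$. Taking $r_k=D_0(x_{-1-k}-x_k)$, we obtain

$$r_0=\xi_0-D_0y_0,\qquad r_k-r_{k+1}=D_0(y_{-1-k}+y_{k+1}).$$

Let $\alpha=\|D_0y_0\|$. By (1), Lemma 3 applies with $\sqrt2\,\sigma$ in place of $\sigma$ and with $\beta^2=2(\|y\|^2-\alpha^2)$. Since $\xi_t-\Delta V_t=SD_ty_t+(S\nu_t-\Delta V_t)$,

$$\|\xi-\Delta V\|^2\le\big(\alpha+\tfrac{13}9\sqrt s\,\beta\big)^2\le\big(1+2(\tfrac{13}9)^2s\big)\|y\|^2 .$$

Choose $\sqrt s=134\sqrt2\,K^2/\kappa$. The causal schedule $\bar b-V+\kappa\sigma/2$ then lies in $[0,\bar B+\kappa\sigma]$. The claim follows from (10), (11) and $2\cdot134\cdot\frac{13}9<400$.

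*Part 2.* Let $G'$ be the infimum of $\|\xi+\Delta x\|^2$ over centered stationary $x$ with $\mathbb Ex_{0,i}^2\le B_i^2/4$. Centering a feasible schedule shows that $G'\le J_{\rm f}(B)$. Part 1 with $\bar B=0$, $\sigma=B/2$ and $\kappa=2$ gives $J_{\rm c}(B)\le(1+(200K^2)^2)G'$. It remains to show that $G'=G(B)$.

The point $x=0$ is strictly feasible, so Lagrange duality gives

$$G'=\sup_C\Big\{\inf_x\big(\|\xi+\Delta x\|^2+\mathbb E\,x_0^\top Cx_0\big)-\frac14\sum_iC_{ii}B_i^2\Big\}$$

over diagonal $C\ge0$. The inner infimum is nondecreasing in $C$, so restricting to $C>0$ does not change the supremum.

Projecting $x$ onto the closed linear span of the entries of $(\xi_t)_{t\in\mathbb Z}$ increases neither quadratic term. We may therefore minimize over linear filters of $\xi$, one frequency at a time. With $d=1-e^{-\mathrm i\omega}$,

$$\min_{v\in\mathbb C^n}\big\{(u+dv)^*R(u+dv)+v^*Cv\big\}=u^*(L+|d|^2C^{-1})^{-1}u .$$

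The process $\xi$ has spectral density $\Sigma/(2\pi)$, and $|d|^2=4\sin^2(\omega/2)$. Integrating over $\omega$ gives $G'=G(B)$. ∎

### F. Proof of Theorem 3

*Part 1.* First fix a finitely supported distribution on load sequences, and let $\mathcal F_t=\sigma(p_1,\dots,p_t)$. Let $x=b-B/2$, where $b$ is optimal in hindsight, and let $y=p+\Delta x$. Set $x_t=y_t=0$ for $t\le0$. Define $x^+$, $y^+$ and $\nu$ as before, so that (12) holds. Put

$$\alpha^2=\sum_t\mathbb E|y_t^+|_R^2,\qquad\beta^2=\sum_t\mathbb E|y_t-y_t^+|_R^2 .$$

Then $\alpha^2+\beta^2=\mathbb E\,{\rm OPT}$.

For integers $j\ge0$ let $X_s(j)=\frac1{j+1}\sum_{i=0}^jx_{s-1-i}$, and interpolate linearly in $j$. Define the causal process

$$Z_t=\sum_{s=1}^tD_sX_s\big((t-s)/k\big).$$

We show that $x^+-Z$ has the required loss and range.

*Loss.* Since $X_t(0)=x_{t-1}$,

$$\nu_t-\Delta Z_t=\sum_{s<t}D_s\Big[X_s\Big(\frac{t-1-s}k\Big)-X_s\Big(\frac{t-s}k\Big)\Big].$$

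Since $D_s$ annihilates loads before time $s$, summation by parts gives

$$D_s[X_s(j)-X_s(j+1)]=\sum_{i=0}^j\frac{i+1}{(j+1)(j+2)}\,D_sy_{s-1-i}.$$

These coefficients sum to $1/2$ over $i$ and to $1$ over $j\ge i$. Orthogonality and Cauchy–Schwarz therefore give

$$\sum_t\mathbb E|\nu_t-\Delta Z_t|_R^2\le\frac1k\sum_{s,j}\mathbb E\big|D_s[X_s(j)-X_s(j+1)]\big|_R^2\le\frac1{2k}\sum_{\tau<s}\mathbb E|D_sy_\tau|_R^2=\frac{\beta^2}{2k}.$$

By (12), the expected loss of $x^+-Z$ is at most $(\alpha+\beta/\sqrt{2k})^2\le(1+\frac1{2k})\,\mathbb E\,{\rm OPT}$.

*Range.* Fix $t$ and put $Y_s=X_s((t-s)/k)$. Since $Y_1=0$,

$$Z_t=\mathbb E_tY_t+\sum_{s=1}^{t-1}\mathbb E_s(Y_s-Y_{s+1}).$$

Let $j=\lfloor(t-s-1)/k\rfloor$. In passing from $Y_s$ to $Y_{s+1}$, the change of argument contributes at most $B/(k(j+2))$. The shift of the averaging window contributes at most $B/(j+1)$. Each value of $j$ occurs at most $k$ times, so

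$$|Z_t|\le B/2+(k+1)(1+\ln N)B .$$

Hence $|x_t^+-Z_t|\le\kappa B/2$.

*Removing the distribution.* Controllers are maps from histories to the box $[0,\kappa B]$. They form a compact convex set in the product topology. For each $p$, the function

$$f_p=\text{loss on }p-\big(1+\tfrac1{2k}\big){\rm OPT}(p;B)$$

is convex and continuous on this set, and it depends on finitely many coordinates.

We have shown that every finite convex combination of the $f_p$ is nonpositive at some controller. By the minimax theorem, any finite family of them is simultaneously nonpositive at some controller. Compactness gives one controller with $f_p\le0$ for all $p$.

*Part 2.* Let $h=\lceil4\kappa\rceil$. For $1\le j\le h+1$ put $g_j=Q^{h+1-j}$ and $t_j=g_1+\dots+g_j$, and let $t_0=0$. Then $t_h\le2Q^h\le N$. For $1\le j\le h$, scenario $j$ has unit load at times $t_1,\dots,t_j$ and zero load otherwise.

With foresight, in scenario $j$, draw $1/g_i$ in each slot of $(t_{i-1},t_i]$ for $i\le j$, and draw nothing afterwards. This is feasible, restores the initial charge, and has loss $\sum_{i\le j}1/g_i\le2/g_j$. If scenario $j$ has weight $g_j$, the weighted foresight loss is at most $2h$.

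Let $e_j$ be the energy that an online controller draws during $[t_j,t_{j+1})$ in scenario $h$. Its capacity is $2\kappa$, so $\sum_{j=1}^he_j\ge h-2\kappa\ge h/2$. Scenarios $j$ and $h$ agree before $t_{j+1}$, so its loss in scenario $j$ is at least $e_j^2/g_{j+1}$. Its weighted loss is therefore at least

$$Q\sum_{j=1}^he_j^2\ge Qh/4 .$$

Dividing by $2h$ proves the claim.

*Part 3.* Concatenate independent blocks of length $t_h$, choosing scenario $j$ with probability proportional to $g_j$. Apply a uniformly random phase, which the operator may observe. The resulting load is bounded and stationary.

The foresight schedules of Part 2 concatenate. Given the phase and all earlier blocks, a causal schedule acts as an online controller within the current block. The lower bound in Part 2 did not use the initial charge. Averaging over a block proves the claim. ∎
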